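# Limit Laws for the Empirical Transportation Cost under a Moment Assumption Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible limit laws of the fluctuation of the empirical optimal transport cost of order $p\ge1$ in $\mathbb R^d$, assuming only that the two measures have finite moments of order $2p$. In every dimension, each limit point is the law of a convex Lipschitz function of one standard normal variable. Asymptotic normality holds exactly when the mean and the median of the cost differ by $o(n^{-1/2})$. The whole sequence converges for all pairs of measures if and only if $d<2\min(p,2)$, and we identify the limit. For $d\ge\min(2p,5)$, a single pair can have every admissible law as a limit point.

## 1. Introduction

Optimal transport (OT) costs are widely used to compare a sample with a reference distribution, and inference based on them needs their limiting distribution. The available theorems require either enough regularity to make the dual solution unique, or a Donsker class of dual functions. This paper describes what happens when both requirements are dropped.

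Let $p\ge1$ and $c(x,y)=|x-y|^p$. For probabilities $P,Q$ on $\mathbb R^d$,
$$\mathcal T_p(P,Q)=\min_{\pi\in\Pi(P,Q)}\int c\,d\pi=\max_{f(x)+g(y)\le c(x,y)}\Big\{\int f\,dP+\int g\,dQ\Big\},$$
where $\Pi(P,Q)$ is the set of couplings. An *OT potential* is the first component of a maximizing pair. We write $\mathcal S$ for the set of OT potentials, modulo constants and $P$-null sets. With $P_n$ the empirical measure of $n$ independent observations from $P$, we study the *fluctuation*
$$\xi_n=\sqrt n\big(\mathcal T_p(P_n,Q)-\mathbb E\,\mathcal T_p(P_n,Q)\big).$$
**Throughout, $P$ and $Q$ have finite moments of order $2p$.** The case $Q=\delta_0$ shows that this order cannot be lowered for $P$. We write $\mathcal W_2$ for the quadratic Wasserstein distance between laws on the line, so convergence in $\mathcal W_2$ includes convergence of variances.

Our starting point is the survey of del Barrio, González-Sanz, Loubes and Rodríguez-Vítores [1]. Its Theorem 2.1, which builds on [2, 3], gives the limit of $\xi_n$ for $d=1$ when $Q$ has a continuous quantile function. Its Theorem 3.1, from [4, 5], gives a Gaussian limit in any dimension when $p>1$ and $P$ has a density and a connected support with negligible boundary. Problem 1 in [1] asks about $p=1$ and $d>1$.

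For non-unique potentials, the delta method gives suprema of Gaussian processes as limits. This was done for discrete measures in [6, 7], and for bounded costs with a Donsker dual class by Hundrieser, Klatt, Staudt and Munk [8]. The latter authors note that it is unclear how to extend the Efron–Stein method of [4] beyond uniqueness. For unbounded supports, [9] gives parametric rates in low dimension under moments of order larger than $2p$. The recent papers [10, 11] treat a finer scale, for the quadratic cost on the flat torus with $P=Q$.

We prove three results.

1. In every dimension, the limit points of $\xi_n$ lie in an explicit compact class of laws (Theorem 3.1). This yields a necessary and sufficient condition for asymptotic normality.
2. If $d<2\min(p,2)$, then $\xi_n$ always converges (Theorem 3.3). This contains Theorem 2.1 of [1], removes its continuity assumption and adds convergence of variances.
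3. If $d\ge2\min(p,2)$, convergence can fail. Except possibly when $d=4$ and $p>2$, the limit points can fill the whole class (Theorem 3.4).

The proofs combine the Efron–Stein linearization of [4] with two properties of the dual problem. The first is convexity: given the numbers of observations in the cells of a partition, the expected cost is asymptotically a convex function of those numbers. The second is a comparison principle for the level sets of a difference of potentials. It lets us work with *truncated differences* of potentials, which can form a Donsker class when the potentials do not. The underlying order structure is known; see Murota [12] and Léger and Sylvestre [13].

Section 2 deals with the real line and Section 3 with general dimension. Section 4 lists open questions. All proofs are in the supplementary material after the references.

## 2. One-dimensional limit theorems

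Let $F,G$ be the distribution functions of $P,Q$, and let $I$ be the interior of the convex hull of $\operatorname{supp}P$. Write $\chi'_+,\chi'_-$ for the right and left derivatives of $\chi(u)=|u|^p$. For $x\in I$ set
$$a_+(x)=\chi'_+\big(x-G^{-1}(F(x))\big),\qquad a_-(x)=\chi'_-\big(x-G^{-1}(F(x)+)\big).$$
Then $a_-\le a_+$. Let $\bar f$ be a primitive of $\bar a=(a_++a_-)/2$, and let $B$ be a Brownian bridge.

**Theorem 2.1.** *Let $d=1$ and $p\ge1$. Then $\xi_n$ converges in $\mathcal W_2$ to*
$$\int_0^1\bar f(F^{-1}(t))\,dB(t)+\int_I\frac{a_+(x)-a_-(x)}2\Big(|B(F(x))|-\mathbb E|B(F(x))|\Big)dx,\tag{1}$$
*where the last integral is the $L_2$ limit of integrals over compact intervals increasing to $I$. The limit is Gaussian, possibly degenerate, if and only if $a_+=a_-$ a.e. on $I$.*

For $p=1$ we have $\bar a=\operatorname{sgn}(G-F)$ and $a_+-a_-=2\,\mathbb I_{\{F=G\}}$ a.e. Thus (1) is the limit found in [1]. It is Gaussian exactly when $\{0<F=G<1\}$ is Lebesgue null.

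For $p>1$, the second term of (1) does not appear in [1]. It equals $\sum_t\omega_t(|B(t)|-\mathbb E|B(t)|)$, summed over the common jumps of $F^{-1}$ and $G^{-1}$. With $x_\pm=F^{-1}(t\pm)$ and $y_\pm=G^{-1}(t\pm)$, the weights are
$$2\omega_t=c(x_+,y_-)+c(x_-,y_+)-c(x_-,y_-)-c(x_+,y_+)>0.$$
Hence the limit is Gaussian exactly when the quantile functions have no common jump.

## 3. Limit theorems for general dimensions

### 3.1. The class of limit laws

Let $\eta$ be standard normal. For $\sigma\ge0$ define
$$\mathcal L_\sigma=\{\text{law of }\psi(\eta):\ \psi\text{ convex, nondecreasing and }\sigma\text{-Lipschitz},\ \mathbb E\psi(\eta)=0\}.$$
By the Arzelà–Ascoli theorem, $\mathcal L_\sigma$ is compact for $\mathcal W_2$. Put $\sigma(P,Q)=\max_{f\in\mathcal S}\operatorname{Var}_P(f)^{1/2}$, which is finite.

**Theorem 3.1.** *For all $d\ge1$ and $p\ge1$, the laws of $\xi_n$ are relatively compact for $\mathcal W_2$, and all their limit points belong to $\mathcal L_{\sigma(P,Q)}$.*

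The median of a convex function of a Gaussian vector is at most its mean, as Kwapień [14] deduced from Ehrhard's inequality [15]. Within $\mathcal L_\sigma$, equality characterizes the normal laws. This gives the following criterion.

**Corollary 3.2.** *Let $m_n$ be a median of $\mathcal T_p(P_n,Q)$. Then $\mathcal W_2\big(\xi_n,N(0,\operatorname{Var}\xi_n)\big)\to0$ if and only if*
$$\sqrt n\,\big(\mathbb E\,\mathcal T_p(P_n,Q)-m_n\big)\to0.$$

### 3.2. Convergence of the fluctuation

Let $\mathbb G$ be the centered Gaussian process with covariance $\operatorname{Cov}_P$. Fix $f_0\in\mathcal S$. Let $\mathcal S_M$ be the set of $f\in\mathcal S$ such that $f-f_0$ has $P$-essential oscillation at most $M$.

**Theorem 3.3.** *Assume one of the following.*

*(a) $P$ or $Q$ is concentrated on an affine subspace of dimension $s<2\min(p,2)$. This is automatic if $d<2\min(p,2)$.*

*(b) $p>1$, both supports are compact, and $\operatorname{supp}P$ is a finite union of closures of sets connected by rectifiable paths.*

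*Then $\mathbb G$ has a continuous version on each $\mathcal S_M$, and*
$$\gamma=\lim_{M\to\infty}\Big(\max_{f\in\mathcal S_M}\mathbb Gf-\mathbb E\max_{f\in\mathcal S_M}\mathbb Gf\Big)\tag{2}$$
*exists in $L_2$ and does not depend on $f_0$. Moreover, $\xi_n\to\gamma$ in $\mathcal W_2$. The law of $\gamma$ is Gaussian, possibly degenerate, if and only if $\mathcal S$ is a singleton.*

When $\sup_{\mathcal S}\mathbb G$ is finite, (2) is its centered version, in agreement with [6, 7, 8]. But the supremum can be infinite. This happens for $d=p=1$ and $P=Q$ whenever $\int\sqrt{F(1-F)}=\infty$, and (2) extends the renormalized integral introduced for that case in [2]. The symmetric form of (a) comes from the lower complexity adaptation principle of [16]. Case (b) has no restriction on the dimension.

### 3.3. Sharpness

**Theorem 3.4.** *Let $d\ge2\min(p,2)$. There are $P,Q$ on $\mathbb R^d$, with finite moments of order $2p$, for which $\xi_n$ does not converge weakly.*

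*If $d\ge\min(2p,5)$, then for each $\sigma>0$ they can be chosen so that $\sigma(P,Q)=\sigma$ and the set of limit points of $\xi_n$ is exactly $\mathcal L_\sigma$.*

Thus moments of order $2p$ guarantee a limit precisely in these dimensions:

| exponent | dimensions |
|---|---|
| $p=1$ | $d=1$ |
| $1<p\le3/2$ | $d\le2$ |
| $p>3/2$ | $d\le3$ |

The second assertion shows that the class in Theorem 3.1 cannot be reduced. The pairs we construct are discrete and unbounded. They play the role that Doeblin's universal laws play for sums of independent variables [17, XVII.9].

For Problem 1 of [1], that is, $p=1$ and $d\ge2$, finite variances therefore do not imply convergence. The possible subsequential limits are exactly the members of $\bigcup_\sigma\mathcal L_\sigma$, and Corollary 3.2 characterizes the Gaussian case.

## 4. Open problems

For $d=4$ and $p>2$, our construction adds a Gaussian term to every limit point, so it proves only non-convergence.

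**Problem 1.** Which laws are limit points of $\xi_n$ when $d=4$ and $p>2$?

Subsampling methods normally rely on the existence of a limit law. Theorem 3.4 therefore raises a practical question.

**Problem 2.** Can the law of $\xi_n$ be approximated consistently from the data under the moment assumption alone?

## Supplementary Material

### A. Empirical potentials

Fix an optimal plan $\pi$ with support $\Gamma$, and write its points as $z=(x,y)$. Realize the sample as the first coordinates of i.i.d. $Z_i=(X_i,Y_i)\sim\pi$, with empirical measure $\pi_n$. Put $T_n=\mathcal T_p(P_n,Q)$ and $\mathbb G_n=\sqrt n(\pi_n-\pi)$. We write $\mu f=\int f\,d\mu$, $\langle f,h\rangle=\operatorname{Cov}_\pi(f,h)$ and $\|f\|^2=\langle f,f\rangle$, and we extend $\mathbb G$ to $L_2(\pi)$ with this covariance.

As in [9], we cut the plan into shells. Let $r(z)=\max(|x|,|y|)$. Choose $R_0\ge1$ such that $\pi(r<R_0)>1/2$ and $\pi(r=R_k)=0$ for all $R_k=2^kR_0$. If $\Gamma$ is compact, take $R_0>\max_\Gamma r$. Set
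$$A_0=\Gamma\cap\{r<R_0\},\qquad A_k=\Gamma\cap\{R_{k-1}<r<R_k\},\qquad K_k=\operatorname{supp}Q\cap\{|y|\le R_k\}.$$
The set $\Gamma_0=\bigcup_kA_k$ is relatively open in $\Gamma$ and has full measure. Define $w=2(2R_k)^p$ on $A_k$, so that $w\in L_2(\pi)$. Fix $z_0\in A_0$.

We identify $\mathcal S$ with the set of $f:\Gamma\to\mathbb R$ such that $f(z_0)=0$ and
$$f(z)-f(z')\le c(x,y')-c(x',y'),\qquad z,z'\in\Gamma.\tag{3}$$
Such functions depend only on $x$, are Lipschitz on bounded sets and satisfy $|f|\le w$. To justify the identification, recall that optimal pairs exist and satisfy $f+g=c$ $\pi$-a.e. [18, Theorem 5.10]. So a potential satisfies (3) on a set of full measure and extends by continuity. Conversely, under (3), the function $f^c(y)=\inf_{z'\in\Gamma}\{c(x',y)-f(z')\}$ equals $c(x,y)-f(z)$ for $z\in\Gamma$. Hence $(f,f^c)$ is optimal, the value $-\infty$ being allowed on null sets.

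Let $\mathcal F$ be the set of $f:\Gamma_0\to\mathbb R$ with $f(z_0)=0$ and $|f|\le w$ that have, on each $A_k$, the form
$$f(z)=\inf_{y'\in K_k}\{c(x,y')-b_k(y')\}.$$
Equivalently, $f|_{A_k}$ equals its double $c$-transform between $A_k$ and $K_k$. This property is preserved by uniform limits, and these functions are equi-Lipschitz on $A_k$. So $\mathcal F$ is compact for uniform convergence on every shell. The distance $\|f-h\|$ is continuous and separates points of $\mathcal F$, so it induces the same topology. The set $\mathcal S$ is a compact convex subset of $\mathcal F$.

A class with envelope $Cw$ that is equi-Lipschitz on each shell has finite $L_1$ bracketing numbers. It therefore obeys the uniform law of large numbers, a.s. and in $L_1$, also after multiplication by a fixed indicator [19, Theorem 2.4.1].

Write an optimal plan from $P_n$ to $Q$ as $\frac1n\sum_i\delta_{X_i}\otimes\nu_i$, where $\nu_i$ is the conditional law given $X_i$. Thus $\sum_i\nu_i=nQ$. All optimizers are selected measurably as functions of $\pi_n$. Let $E_n=\{\pi_n(A_0)>1/2\}$; almost surely, $E_n$ holds for all large $n$. Put $w_L=w\,\mathbb I_{\{w>L\}}$ and $\tilde w_L(y)=|y|^p\,\mathbb I_{\{|y|^p>L\}}$.

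**Lemma A.1.** *There are $f_n\in\mathcal F$ and $\bar f_n\in\mathcal S$, both functions of $\pi_n$, with the following properties.*

*(i) $\|f_n-\bar f_n\|\to0$ a.s.*

*(ii) On $E_n$, $\mathbb G_n\phi(f_n-h)\ge0$ for all $h\in\mathcal S$ and all bounded nondecreasing $\phi$.*

*(iii) For each $L$ there are functions $\varepsilon_{n,L}\ge0$ of $\pi_n$, bounded uniformly in $n$ and tending to $0$ a.s., such that the following holds. If $(Z_i')\in\Gamma_0^n$ agrees with $(Z_i)$ outside a set $D$ of indices, and primes refer to this second sample, then*
$$n(T_n-T_n')\le\sum_{i\in D}\Big[\bar f_n(Z_i)-\bar f_n(Z_i')+\varepsilon_{n,L}+C\big(w_L(Z_i)+w_L(Z_i')+\nu_i'\tilde w_L\big)\Big],$$
*with $C$ independent of $n$ and $L$.*

*Proof.* Off $E_n$, let $f_n$ be a fixed element of $\mathcal S$. On $E_n$, take optimal dual values $a_i$ and $g_n(y)=\min_i\{c(X_i,y)-a_i\}$. Then $T_n=\frac1n\sum_i a_i+Qg_n$, and $a_i+g_n=c(X_i,\cdot)$ $\nu_i$-a.e. Define
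$$f_n(z)=\min_{y'\in K_k}\{c(x,y')-g_n(y')\},\qquad z\in A_k,$$
and fix the additive constant by $f_n(z_0)=0$. By construction,
$$a_i\le f_n(Z_i),\qquad f_n(z)\le c(x,y)-g_n(y)\quad(z\in\Gamma_0).\tag{4}$$

The normalization gives $0\le\max_{K_0}g_n\le(2R_0)^p$, so $f_n\le w$. On $E_n$, some $X_j$ with $|X_j|\le R_0$ sends mass to $K_0$, and hence $a_j\ge-(2R_0)^p$. It follows that
$$g_n(y)\le(R_0+|y|)^p+(2R_0)^p.\tag{5}$$
So $f_n\ge-w$, and $f_n\in\mathcal F$. Let $\bar f_n$ be the point of $\mathcal S$ nearest to $f_n$.

(i) We have
$$\frac1n\sum_i\big(f_n(Z_i)-a_i\big)+\pi(c-g_n-f_n)=(\pi_n-\pi)f_n+\mathcal T_p(P,Q)-T_n\to0\quad\text{a.s.}$$
Both terms on the left are nonnegative by (4), so each tends to $0$. Consider
$$\Delta_{n,l}(z)=\max_{y'\in K_l}\big(f_n(z)+g_n(y')-c(x,y')\big)_+ .$$
These functions vanish on $A_k$ for $k\ge l$. On the other shells they are bounded and Lipschitz, uniformly in $n$. Since $\Delta_{n,l}(Z_i)\le f_n(Z_i)-a_i$, the uniform law of large numbers gives $\pi\Delta_{n,l}\to0$. By Arzelà–Ascoli, $\sup_{\Gamma_0}\Delta_{n,l}\to0$ a.s.

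Let $f$ be the limit of a subsequence of $(f_n)$. Along a further subsequence, $g_n(y')\to c(x',y')-f(z')$ for $\pi$-a.e. $z'$. As $\Delta_{n,l}\to0$ for all $l$, inequality (3) holds for all $z\in\Gamma_0$ and a.e. $z'$. By continuity, $f\in\mathcal S$.

(ii) Put $H=h^c-g_n$. For $\nu_i$-a.e. $y$,
$$H(y)\le c(X_i,y)-h(Z_i)-g_n(y)=a_i-h(Z_i)\le(f_n-h)(Z_i).$$
For $z\in\Gamma_0$ we have $H(y)=c(x,y)-h(z)-g_n(y)\ge(f_n-h)(z)$. Both plans have second marginal $Q$, so
$$\pi\phi(f_n-h)\le Q\phi(H)\le\pi_n\phi(f_n-h).$$

(iii) On $E_n$, write $nT_n'=nQg_n+\sum_i\nu_i'(c(X_i',\cdot)-g_n)$. The terms with $i\notin D$ are at least $a_i$. Using (4),
$$n(T_n-T_n')\le\sum_{i\in D}\int\big[f_n(Z_i)+g_n(y)-c(X_i',y)\big]d\nu_i'(y).$$
Off $E_n$, the same bound holds with integrand $c(X_i,y)$, because $(\nu_i')$ is admissible for the first sample.

Subtract $\bar f_n(Z_i)-\bar f_n(Z_i')$ from the integrand. In both cases, using (5) on $E_n$, the result is at most $C\max\{w(Z_i),w(Z_i'),|y|^p\}$. If this maximum exceeds $L$, the tail terms in (iii) cover it. Otherwise the result is at most $\varepsilon_{n,L}$, defined as $CL$ off $E_n$ and as
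$$2\sup_{w\le L}|f_n-\bar f_n|+\sup\Delta_{n,l}$$
on $E_n$, where $l$ is fixed with $R_l^p\ge L$. ∎

Suppose that the second sample is also i.i.d. from $\pi$ and that $D=\{1\}$. Then $\mathbb E\nu_1'=Q$ by exchangeability, so $\mathbb E(\nu_1'\tilde w_L)^2\le Q\tilde w_L^2$. Letting $n\to\infty$ and then $L\to\infty$ gives
$$\sqrt n(\xi_n-\xi_n')\le\bar f_n(Z_1)-\bar f_n(Z_1')+\zeta_n,\qquad\mathbb E\zeta_n^2\to0.\tag{6}$$

For a symmetric statistic $W$ and an independent replacement $Z_1'$, the Efron–Stein inequality [20, Theorem 3.1] reads $\operatorname{Var}W\le n\,\mathbb E(W-W')_+^2$.

**Lemma A.2.** *Let $W_n$ be centered symmetric statistics such that $n(W_n-W_n')_+^2$ is uniformly integrable. Then $W_n^2$ is uniformly integrable. In particular, so is $\xi_n^2$.*

*Proof.* The variances are bounded, and $n(W_n-W_n')^2$ is uniformly integrable by symmetry. Hence $\mathbb E(|W_n|-t)_+\le C/t$ and
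$$\operatorname{Var}(|W_n|-t)_+\le\mathbb E\big[n(W_n-W_n')^2\,\mathbb I_{\{|W_n|>t\}}\big].$$
Both bounds tend to $0$ as $t\to\infty$, uniformly in $n$. The last claim follows from (6). ∎

### B. Proof of Theorem 3.1 and Corollary 3.2

Put $\sigma=\sigma(P,Q)$ and fix $\varepsilon>0$. Take a Borel partition $C_1,\dots,C_k$ of $\Gamma_0$, up to a null set, with $q_j=\pi(C_j)>0$ and
$$\mathbb E\sup_{f\in\mathcal S}\big(f(Z_1)-f(Z_1')\big)^2\le\varepsilon^2,$$
where $Z_1'$ is redrawn from $\pi$ conditioned on the cell of $Z_1$. Such a partition exists because $\mathcal S$ is equicontinuous on bounded sets and has envelope $w\in L_2(\pi)$. Let $N=(N_j)$ be the cell counts, and set
$$U_n=(N-nq)/\sqrt n,\qquad M_n=\mathbb E[\xi_n\mid N],\qquad s_n=\mathbb E[\bar f_n\mid N]\in\mathcal S.$$

*Step 1: reduction to the counts.* Given their cell labels, the $Z_i$ are independent, and $\xi_n$ has conditional mean $M_n$. The conditional Efron–Stein inequality and (6) give
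$$\limsup_n\mathbb E(\xi_n-M_n)^2\le\varepsilon^2.\tag{7}$$

*Step 2: a subgradient inequality.* Let $N'$ be a copy of $N$, independent of the sample, and define $U_n',M_n'$ from $N'$. Delete $(N_j-N_j')_+$ points from each cell $C_j$, by a rule depending only on the labels and $N'$. Fill the vacated set $D$ of indices with $(N_j'-N_j)_+$ fresh points from each $\pi(\cdot\mid C_j)$. Then $|D|=O_{\mathbb P}(\sqrt n)$.

We take expectations in Lemma A.1(iii), conditionally on the labels of both samples.

- The left side becomes $\sqrt n(M_n-M_n')$.
- For a fresh point in $C_j$, the mean of $\bar f_n(Z_i')$ is $\pi(s_n\mid C_j)$.
- For a deleted point in $C_j$, exchangeability within the cell shows that the mean of $\bar f_n(Z_i)$ is $\mathbb E[\pi_n(\bar f_n\mid C_j)\mid N]$. By the uniform law of large numbers, this is $\pi(s_n\mid C_j)+o_{\mathbb P}(1)$.
- For $Z_i'\in C_j$, exchangeability and $\sum_i\nu_i'=nQ$ show that the mean of $\nu_i'$ is at most $(n/N_j')Q$. So each remainder has mean at most $o_{\mathbb P}(1)+C'(\pi w_L+Q\tilde w_L)$, with $C'$ independent of $L$.

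Since $L$ is arbitrary,
$$M_n'\ge M_n+\sum_j(U_{n,j}'-U_{n,j})\,\pi(s_n\mid C_j)-o_{\mathbb P}(1).\tag{8}$$

*Step 3: passage to the limit.* The triples $(U_n,M_n,s_n)$ are tight. Let $\lambda$ be a subsequential limit law. Because $N$ and $N'$ are independent, (8) shows that any two points of $\operatorname{supp}\lambda$ satisfy
$$m'\ge m+\sum_j(u_j'-u_j)\,\pi(s\mid C_j).$$
Let $\Psi(u')$ be the supremum of the right side over $(u,m,s)\in\operatorname{supp}\lambda$. Then $m'=\Psi(u')$ on the support. Thus $M_n\to\Psi(U)$ weakly along the subsequence, where
$$U_j=\sqrt{q_j}\,\eta_j-q_j\sum_l\sqrt{q_l}\,\eta_l$$
and the $\eta_j$ are independent standard normal variables. By Lemma A.2 and Jensen's inequality, $M_n^2$ is uniformly integrable. So the convergence holds in $\mathcal W_2$, and $\mathbb E\Psi(U)=0$.

The linear form $\sum_jU_j\pi(s\mid C_j)=\sum_j\eta_j\sqrt{q_j}\,(\pi(s\mid C_j)-\pi s)$ has norm at most $\|s\|\le\sigma$. Hence $\Psi(U)$ is a convex $\sigma$-Lipschitz function of $(\eta_j)$.

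Let $\Phi$ be the standard normal distribution function, and let $\psi(t)$ be the $\Phi(t)$-quantile of $\Psi(U)$. Ehrhard's inequality [15] says that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Applied to sublevel sets, it shows that $a\mapsto\Phi^{-1}(\mathbb P(\Psi(U)\le a))$ is concave, so $\psi$ is convex. The Gaussian isoperimetric inequality gives $\psi(t+u)\le\psi(t)+\sigma u$ for $u\ge0$. Therefore the law of $\Psi(U)$ lies in $\mathcal L_\sigma$.

With (7), this gives $\limsup_n\mathcal W_2(\xi_n,\mathcal L_\sigma)\le\varepsilon$. Theorem 3.1 follows because $\varepsilon$ is arbitrary and $\mathcal L_\sigma$ is compact.

For the corollary, take a subsequence along which $\xi_n\to\psi(\eta)$. The limit has the continuous quantile function $\psi\circ\Phi^{-1}$, so the medians of $\xi_n$ tend to $\psi(0)$. By Jensen's inequality, $\psi(0)\le\mathbb E\psi(\eta)=0$. Equality holds exactly when $\psi$ is affine, that is, when the limit is Gaussian. ∎

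### C. Proof of Theorem 3.3

For $m\in\mathbb N$ let $\tau_m(t)=\max(-m,\min(t,m))$, and set $\mathbb V_n(m,f,h)=\mathbb G_n\tau_m(f-h)$.

*Step 1: truncated differences.* We claim that $\mathbb V_n$ converges weakly in $C(\mathcal S^2)^{\mathbb N}$ to a version $\mathbb V$ of $\mathbb G\tau_m(f-h)$, and that for each $m$
$$\min_{h\in\mathcal S}\mathbb V_n(m,\bar f_n,h)\ge-o_{\mathbb P}(1).\tag{9}$$

Assume (a), with $s\ge1$ without loss of generality, and put $\beta=s/(2\min(p,2))<1$. The sup-norm covering numbers satisfy
$$\log\mathcal N(\varepsilon,\mathcal F|_{A_k})\le C(R_k^p/\varepsilon)^{2\beta}.\tag{10}$$
This bound is essentially in [16]; we recall the argument. By scaling, take $R_k=1$. The $c$-transform is a contraction for the sup norm, so it suffices to count bounded infima of functions $c(\cdot,y)-b$ on a ball of the $s$-dimensional subspace. Bronshtein's theorem [19, Corollary 2.7.10] states that convex functions on such a ball, with sup norm and Lipschitz constant at most $K$, have entropy $O((K/\varepsilon)^{s/2})$.

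For $p\ge2$ our functions are uniformly semiconcave, and (10) follows. For $p<2$, replace $c$ by $(|x-y|^2+\delta^2)^{p/2}$ with $\delta^p=\varepsilon$. The error is at most $\varepsilon$, and the Hessian is at most $p\delta^{p-2}$. The entropy is therefore $O((\delta^{p-2}/\varepsilon)^{s/2})=O(\varepsilon^{-s/p})$.

The class $\{\tau_m(f-h)\mathbb I_{A_k}:f,h\in\mathcal F\}$ has envelope $m\mathbb I_{A_k}$. By (10) its bracketing integral is finite, so it is Donsker. The bracketing maximal inequality [19, Theorem 2.14.2] bounds the expected supremum by the $L_2$ norm of the envelope times the normalized bracketing integral. Since $\pi(A_k)\le CR_k^{-2p}$, it gives
$$\mathbb E\sup_{f,h\in\mathcal F}\big|\mathbb G_n(\tau_m(f-h)\mathbb I_{A_k})\big|\le C_m\,\pi(A_k)^{1/2}R_k^{p\beta}\le C_m'R_k^{-p(1-\beta)}.$$
These bounds are summable and independent of $n$. Hence $\{\tau_m(f-h):f,h\in\mathcal F\}$ is Donsker. Now (9) follows from asymptotic equicontinuity and Lemma A.1(i), (ii).

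Assume (b). We use the usual gradient argument for uniqueness; compare [21]. Along a Lipschitz path $x(t)$ in $\operatorname{supp}P$, inequality (3) forces
$$\tfrac d{dt}f(x(t))=\nabla_xc(x(t),y)\cdot\dot x(t)$$
for a.e. $t$, whenever $(x(t),y)\in\Gamma$. The right side does not depend on $f$. So $\Gamma$ splits into finitely many pieces, say $J$, on each of which every difference of potentials is constant. Convergence of $\mathbb V_n$ follows from the multinomial central limit theorem.

There is only one shell, so $\delta_n=\sup_\Gamma|f_n-\bar f_n|\to0$. If $t$ is farther than $\delta_n$ from the values of $\bar f_n-h$, then $\{\bar f_n-h>t\}=\{f_n-h>t\}$. On $E_n$, $\mathbb G_n$ is nonnegative on this set by Lemma A.1(ii). Integrating over $t\in[-m,m]$ gives
$$\mathbb V_n(m,\bar f_n,h)\ge-2J\delta_n\max_O|\mathbb G_n\mathbb I_O|,$$
where $O$ ranges over unions of pieces. This proves (9).

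*Step 2: uniqueness of maximal points.* Let $\mathcal K\subset\mathcal S$ be closed, and let $v\in C(\mathcal S^2)^{\mathbb N}$ be antisymmetric in $(f,h)$. Call $f\in\mathcal K$ *$v$-maximal in $\mathcal K$* if $v(m,f,h)\ge0$ for all $m$ and all $h\in\mathcal K$. We show that a.s. there is at most one $\mathbb V$-maximal point. The argument is in the spirit of [22, Lemma 2.6].

Let $\|e\|=1$ and $v_e(m,f,h)=\langle e,\tau_m(f-h)\rangle$. Suppose that $f$ is maximal for $v+tv_e$ and $f'$ is maximal for $v+t'v_e$, with $t<t'$. Testing each against the other and adding gives $(t-t')\langle e,\tau_m(f-f')\rangle\ge0$. Letting $m\to\infty$, we get $\langle e,f\rangle\le\langle e,f'\rangle$. So, except for countably many $t$, the form $\langle e,\cdot\rangle$ is constant on the maximal points of $v+tv_e$.

The normal variable $\mathbb Ge$ is independent of $\mathbb V-(\mathbb Ge)v_e$. By Fubini's theorem, $\langle e,\cdot\rangle$ is a.s. constant on the $\mathbb V$-maximal points. The event is measurable because, by compactness, having two maximal points with values at least $1/j$ apart is a closed condition on $v$. Letting $e$ run through a countable dense set proves uniqueness.

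*Step 3: exhaustions.* The map $(a,b)\mapsto a-\tau_m(a-b)$ is nondecreasing in both variables and commutes with adding a constant to both. Hence the operations
$$(f,h)\mapsto f-\tau_m(f-h)\tag{11}$$
preserve any system of upper bounds on the differences $f(z)-f(z')$.

Call an increasing sequence of nonempty compact sets $\mathcal K_M\subset\mathcal S$ an *exhaustion* if its union is dense and each $\mathcal K_M$ is stable under (11) and has finite sup-norm diameter. The sets $\mathcal S_M$ form an exhaustion. Indeed, they are defined by bounds on differences, and $f_0-\tau_m(f_0-h)\in\mathcal S_{2m}$ tends to $h$.

Fix an exhaustion. For large $m$, $\tau_m(f-h)=f-h$ on $\mathcal K_M^2$. By Step 1, $\mathcal K_M$ is Donsker and $\mathbb G$ has a continuous version on it. Put
$$H_{n,M}=\max_{\mathcal K_M}\mathbb G_n,\qquad H_M=\max_{\mathcal K_M}\mathbb G.$$
By continuity, a.s. $\mathbb V(m,f,h)=\mathbb Gf-\mathbb G(f-\tau_m(f-h))$ for all $m$ and all $f,h\in\mathcal K_M$. So a maximizer $h_M$ of $\mathbb G$ on $\mathcal K_M$ is $\mathbb V$-maximal there, and it is unique. In the same way, maximizers of $\mathbb G_n$ are $\mathbb V_n$-maximal.

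By continuity and density, every limit point of $(h_M)$ is $\mathbb V$-maximal in $\mathcal S$. Thus $\mathcal S$ has a.s. exactly one $\mathbb V$-maximal point $f^*$, and
$$\delta_M^2:=\mathbb E\|f^*-h_M\|^2\to0.$$

*Step 4: convergence.* Replace $Z_1$ by an independent copy $Z_1'$, and let $h_n'$ maximize $\mathbb G_n'$ on $\mathcal K_M$. Then $\sqrt n(H_{n,M}-H_{n,M}')\ge h_n'(Z_1)-h_n'(Z_1')$. By (6) and the Efron–Stein inequality,
$$\operatorname{Var}(\xi_n-H_{n,M})\le\mathbb E\big[(\bar f_n-h_n')(Z_1)-(\bar f_n-h_n')(Z_1')+\zeta_n\big]_+^2 .$$

One observation changes $\mathbb V_n(m,\cdot,\cdot)$ by at most $2m/\sqrt n$. Hence $(\mathbb V_n,\mathbb V_n',Z_1,Z_1')$ converges weakly to $(\mathbb V,\mathbb V,Z,Z')$, with $\mathbb V,Z,Z'$ independent. In any joint subsequential limit, the limit of $\bar f_n$ is $\mathbb V$-maximal in $\mathcal S$ by (9), and the limit of $h_n'$ is $\mathbb V$-maximal in $\mathcal K_M$. They must be $f^*$ and $h_M$. Using the envelope $w$ to pass to the limit,
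$$\limsup_n\operatorname{Var}(\xi_n-H_{n,M})\le\delta_M^2.\tag{12}$$

Variance is lower semicontinuous under weak convergence, so $\operatorname{Var}(H_M-H_{M'})^{1/2}\le\delta_M+\delta_{M'}$. This also holds for members of two different exhaustions. Therefore $H_M-\mathbb EH_M$ converges in $L_2$ to a limit $\gamma$ that does not depend on the exhaustion.

Since $\sqrt n|H_{n,M}-H_{n,M}'|\le w(Z_1)+w(Z_1')$, Lemma A.2 applies to the centered $H_{n,M}$. Together with the weak convergence of $H_{n,M}$, it gives $H_{n,M}-\mathbb EH_{n,M}\to H_M-\mathbb EH_M$ in $\mathcal W_2$. Now (12) yields $\xi_n\to\gamma$ in $\mathcal W_2$.

*Step 5: Gaussianity.* If $\mathcal S=\{f_0\}$, then $\gamma=\mathbb Gf_0$. Suppose that $\mathcal S$ is not a singleton, so $\sigma=\sigma(P,Q)>0$.

For $\|e\|=1$, let $\mathbb E_t$ denote expectation with respect to the density $\exp(t\mathbb Ge-t^2/2)$. This change of measure shifts $\mathbb G$ by $t\langle e,\cdot\rangle$ and $\mathbb V$ by $tv_e$. A maximal point $f$ of $\mathbb V+tv_e$ satisfies
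$$\langle e,\tau_m(f-h)\rangle\ge-t^{-1}\sup|\mathbb V(m,\cdot,\cdot)|,\qquad h\in\mathcal S.$$
Also $\tau_m(f-h)\to f-h$ in $L_2$, uniformly on $\mathcal S^2$. Letting $t\to\infty$ and then $m\to\infty$ gives
$$\mathbb E_t\langle e,f^*\rangle\to\max_{h\in\mathcal S}\langle e,h\rangle.\tag{13}$$
As this holds for every $e$, the point $f^*$ is not deterministic.

The Gaussian functional $H_M$ has gradient $h_M$, as one sees by approximating it with finite maxima. Its chaos of order $j$ is counted $j$ times in $\mathbb E\|h_M\|^2$, and its first chaos has variance $\|\mathbb Eh_M\|^2$. So $2\operatorname{Var}H_M\le\mathbb E\|h_M\|^2+\|\mathbb Eh_M\|^2$. In the limit,
$$\operatorname{Var}\gamma\le\tfrac12\big(\mathbb E\|f^*\|^2+\|\mathbb Ef^*\|^2\big)<\sigma^2.\tag{14}$$

Now take $e=f/\sigma$, where $f\in\mathcal S$ has norm $\sigma$. The envelope formula gives $\mathbb E_tH_M-\mathbb EH_M=\int_0^t\mathbb E_u\langle e,h_M\rangle\,du$. Letting $M\to\infty$ and using (13), we get $\mathbb E_t\gamma=\sigma t+o(t)$. Jensen's inequality with $t=\lambda\sigma$ yields
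$$\log\mathbb E\exp(\lambda\gamma)\ge\lambda\,\mathbb E_t\gamma-t^2/2=\lambda^2\sigma^2/2-o(\lambda^2),\qquad\lambda\to\infty.$$
A Gaussian $\gamma$ would thus have variance at least $\sigma^2$, contradicting (14). ∎

### D. Proof of Theorem 2.1

Let $\pi$ be the quantile coupling. We first show that $\mathcal S$ consists of the primitives of the functions $b$ with $a_-\le b\le a_+$.

Let $(x',y')\in\Gamma$ and $u\in I$. If $u>x'$, then $y'\le G^{-1}(F(u))$, so $a_+(u)\le\chi_+'(u-y')$. If $u<x'$, then $y'\ge G^{-1}(F(u)+)$, so $a_-(u)\ge\chi_-'(u-y')$. Integrating shows that every such primitive satisfies (3).

Conversely, let $f\in\mathcal S$, $u\in I$ and $t=F(u)$. The points $z_\pm=(x_\pm,y_\pm)$ of Section 2 lie in $\Gamma$, and $x_-\le u\le x_+$. If $x_-<x_+$, then (3) for these two points reads
$$\int_{x_-}^{x_+}a_-\le f(x_+)-f(x_-)\le\int_{x_-}^{x_+}a_+ .$$
We can thus extend $f$ across each such gap with derivative between $a_-$ and $a_+$. The extension is locally Lipschitz on $I$. Almost every remaining $u$ satisfies $x_-=u=x_+$, is a two-sided limit of points of $\operatorname{supp}P$, and is a point of differentiability of $f$. Using (3) with $z'=z_-$ from the right, and with $z'=z_+$ from the left, gives $a_-(u)\le f'(u)\le a_+(u)$.

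In particular, $\mathcal S$ is a singleton if and only if $a_+=a_-$ a.e.

Take compact intervals $I_M\uparrow I$, and let $\mathcal K_M$ consist of the primitives with $b=\bar a$ outside $I_M$. These sets are compact, have finite sup-norm diameter and have dense union. They are stable under (11), because the derivative of $f-\tau_m(f-h)$ lies a.e. between $f'$ and $h'$. So they form an exhaustion.

Realize $\mathbb Gf$ as $\int_0^1f\circ F^{-1}\,dB$. For $f\in\mathcal K_M$ we have $\mathbb G(f-\bar f)=-\int_{I_M}(b-\bar a)\,B\circ F\,dx$. Maximizing pointwise in $b$,
$$H_M=\mathbb G\bar f+\frac12\int_{I_M}(a_+-a_-)\,|B\circ F|\,dx.$$
Theorem 3.3 and Step 4 of its proof give all the assertions. ∎

### E. Proof of Theorem 3.4

*Step 1: a lattice of sources.* We define points $x(v),y(v)\in\mathbb R^d$ and numbers $\varphi(v)$, indexed by $v\in\mathbb R^{d_0}$. Put $\tilde v=|v|^{2/p-1}v$ and use one of the following models, padding with zero coordinates if needed.

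| case | $d_0$ | $\alpha$ | $x(v)$ | $y(v)$ | $\varphi(v)$ |
|---|---|---|---|---|---|
| $d\ge2p$ | $d$ | $p$ | $v$ | $v$ | $0$ |
| $p>2,\ d\ge5$ | $4$ | $2$ | $(\tilde v,0)$ | $(\tilde v,\lvert\tilde v\rvert)$ | $0$ |
| $p>2,\ d=4$ | $4$ | $2$ | $\tilde v$ | $2\tilde v$ | $-\lvert\tilde v\rvert^p$ |

In each case $d_0\ge2\alpha$ and $|x(v)|^p+|y(v)|^p+|\varphi(v)|\le C|v|^\alpha$. Set
$$\rho(v',v)=c(x(v'),y(v))-\varphi(v')-c(x(v),y(v))+\varphi(v),$$
$$\Lambda=\{j\in\mathbb Z^{d_0}:\ j_1\ge R,\ 0\le j_l\le\kappa j_1\text{ for }l\ge2\}.$$
We claim that for some small $\kappa\in(0,1]$ and large $R\ge4/\kappa$, there is $\delta>0$ such that
$$\rho(i,j)\ge\delta,\qquad\rho(k,v)\ge\min\{\rho(i,v),\rho(j,v)\}+\delta\tag{15}$$
for all nearest neighbours $i,j\in\Lambda$, all $v\in[i,j]$ and all $k\in\Lambda\setminus\{i,j\}$.

In the first model $\rho=|v'-v|^p$, and $\delta=1/2$ works. In the other two, with $h=\tilde v'-\tilde v$, the function $\rho$ equals respectively
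$$(|\tilde v|^2+|h|^2)^{p/2}-|\tilde v|^p\qquad\text{and}\qquad|\tilde v+h|^p+|\tilde v-h|^p-2|\tilde v|^p.$$
Both are at least $(|\tilde v|^2+|h|^2)^{p/2-1}|h|^2$. By the mean value theorem for $v=|\tilde v|^{p/2-1}\tilde v$, this is at least $C^{-1}|v'-v|^2$.

Let $|v|\to\infty$ and $v/|v|\to e_1$. By Taylor's formula, $\rho(v+u,v)$ converges locally uniformly in $u$ to a diagonal form $\sum_lb_lu_l^2$ with all $b_l>0$. That form satisfies (15) with $\delta=\min_lb_l$. The convergence handles $k$ within a fixed distance of $v$, and the quadratic lower bound handles the other $k$. This proves the claim.

Dilating all points by a factor $K$, and multiplying $\varphi$ by $K^p$, we may assume $\delta=4$.

*Step 2: prescribing the dual constraints.* Consider a triple $\omega=(i,j,s)$, where $i,j$ are neighbours and $s\in[0,4]\cap\mathbb Q$. We say that it is *based at* $j$. By the intermediate value theorem, some $v\in[i,j]$ has $\rho(i,v)-\rho(j,v)=s$. Put $z_\omega=(x(j),y(v))$.

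Write $f(x(k))=\varphi(k)+u_k$. By (15), the inequalities (3) with $z'=z_\omega$ consist of
$$u_i-u_j\le s,$$
together with upper bounds on the other differences $u_k-u_j$ that are at least $4$. The latter are inactive when $u$ has oscillation at most $4$.

A probability $\mu$ on triples defines a plan, the law of $z_\omega$, with marginals $P_\mu,Q_\mu$. If $\int|j|^{2\alpha}d\mu<\infty$, these have finite moments of order $2p$. The plan is optimal because $u=0$ satisfies (3). Its potentials are the functions $\varphi+u$, on the sites charged by $P_\mu$, that satisfy the constraints of the triples charged by $\mu$.

We split $\Lambda$ using a comb with teeth $\mathsf T=\{j\in\Lambda:\ 3\mid j_1,\ 1\le j_2\le\kappa j_1/2\}$:
$$\mathsf A=\mathsf T\cup\{j\in\Lambda:j_2=0\},\qquad\mathsf J=\mathsf T+e_1,\qquad\mathsf B=\Lambda\setminus(\mathsf A\cup\mathsf J).$$
The set $\mathsf A$ is connected. So is $\mathsf B$, since increasing $j_2$ leads, within $\mathsf B$, to the connected region $j_2>\kappa j_1/2$. Each $j\in\mathsf J$ has neighbours $j-e_1\in\mathsf A$ and $j+e_1\in\mathsf B$. Since $d_0\ge2\alpha$,
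$$\sum_{j\in\mathsf J}|j|^{-2\alpha}=\infty.\tag{16}$$

Let $\Omega$ be the set of triples such that $s\ge1$ whenever exactly one of $i,j$ lies in $\mathsf B$. Let $\mathcal M$ be the set of probabilities on $\Omega$ with $\mu(j\in\mathsf B)=1/2$ and finite norm $\sum_\omega|j|^{2\alpha}|\mu(\omega)|$. This is a complete metric space, and its finitely supported elements are dense. If $\mu$ charges every triple in $\Omega$, then
$$\mathcal S=\{\varphi+\theta\,\mathbb I_{\mathsf B}:|\theta|\le1\}.\tag{17}$$

Let $L_n(\mu)$ be the law of $\xi_n$ for $(P_\mu,Q_\mu)$. For convex 1-Lipschitz $\psi$, let $L^\psi(\mu)$ be the law of the centered version of $\mathbb G\varphi+\psi(\mathbb G\mathbb I_{\mathsf B})$. Both laws are weakly continuous in $\mu$. For $L^\psi$ this follows from continuity of the covariances. For $L_n$ it follows by coupling the samples, because convergence in $\mathcal M$ implies convergence of both marginals in the Wasserstein distance of order $p$.

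*Step 3: imposing a limit by a small perturbation.* Consider
$$\psi(t)=\max_{|\theta|\le1}\Big\{\theta t-\sum_{l=1}^r\lambda_l|\theta-\theta_l|\Big\},\tag{18}$$
with rational $\lambda_l>0$ and $\theta_l\in[-1,1]$. Up to a constant, every piecewise affine convex function on $[-1,1]$ is a nonnegative combination of functions $|\theta-\theta_l|$; the choices $\theta_l=\pm1$ supply the linear term. By convex duality, the functions (18), up to constants, are locally uniformly dense among convex 1-Lipschitz functions.

Let $\mu\in\mathcal M$ be finitely supported, and let $S$ be large. By (16) there are disjoint finite sets $\mathsf J_1,\dots,\mathsf J_r\subset\mathsf J$, avoiding all sites that occur in the triples of $\mu$, with $S_l:=\sum_{j\in\mathsf J_l}|j|^{-2\alpha}\ge S$. For $j\in\mathsf J_l$ put
$$m_j=\Big(\frac{2\lambda_l}{S_l\,\mathbb E|\eta|}\Big)^2|j|^{-4\alpha}.$$
Then
$$\mathbb E|\eta|\sum_{j\in\mathsf J_l}\sqrt{m_j}=2\lambda_l,\qquad\sum_{j\in\mathsf J_l}m_j|j|^{2\alpha}=O(1/S).\tag{19}$$

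Add to $\mu$ the following triples, all of which belong to $\Omega$.

- For each $j\in\mathsf J_l$, the four triples expressing $|u_j-u_{j-e_1}|\le2$ and $|u_j-u_{j+e_1}+\theta_l|\le2$. The two that are based at $j$ receive mass $m_j/2$ each.
- The two triples with $s=1$ on one edge between $\mathsf A$ and $\mathsf B$.
- Triples with $s=0$, in both directions, along finitely many paths. These paths join all charged sites of $\mathsf B$ within $\mathsf B$, and all charged sites of $(\mathsf A\cup\mathsf J)\setminus\bigcup_l\mathsf J_l$ within that set.

Give the added triples not based in $\bigcup_l\mathsf J_l$ positive masses of total norm at most $1/S$. Rescale on $\{j\in\mathsf B\}$ and on its complement to obtain $\mu_S\in\mathcal M$. The rescaling factors tend to $1$, and $\mu_S\to\mu$ as $S\to\infty$.

Up to a constant, the potentials of $\mu_S$ are the following functions $\varphi+u$:

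- $u=\theta\in[-1,1]$ on the charged part of $\mathsf B$;
- each $u_j$, $j\in\mathsf J_l$, ranges freely over the interval with center $(\theta-\theta_l)/2$ and radius $2-|\theta-\theta_l|/2$;
- $u=0$ on the remaining charged sites.

All these satisfy $|u|\le2$, so no other constraint is active. With $\Sigma_l=\sum_{j\in\mathsf J_l}|\mathbb G\mathbb I_{\{j\}}|$, we obtain
$$\max_{\mathcal S}\mathbb G=\mathbb G\varphi+\max_{|\theta|\le1}\Big\{\theta\,\mathbb G\mathbb I_{\mathsf B}+\sum_l\Big[\frac{\theta-\theta_l}2\,\mathbb G\mathbb I_{\mathsf J_l}+\Big(2-\frac{|\theta-\theta_l|}2\Big)\Sigma_l\Big]\Big\}.$$
By (19), $\mathbb E\Sigma_l\to2\lambda_l$. The variances of $\mathbb G\mathbb I_{\mathsf J_l}$ and $\Sigma_l$ are at most $P_{\mu_S}(\mathsf J_l)\to0$, the second by the Gaussian Poincaré inequality. Hence
$$\max_{\mathcal S}\mathbb G=\mathbb G\varphi+\psi(\mathbb G\mathbb I_{\mathsf B})+4\sum_l\lambda_l+o_{L_2}(1),\qquad S\to\infty.$$

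For finitely supported measures, $\sqrt n(T_n-\mathcal T_p(P,Q))$ converges weakly to $\max_{\mathcal S}\mathbb G$ [6]. By Lemma A.2, $\xi_n$ converges to its centered version. Therefore
$$\lim_{S\to\infty}\lim_{n\to\infty}L_n(\mu_S)=L^\psi(\mu).\tag{20}$$

*Step 4: a category argument.* Let $d_w$ metrize weak convergence. For $\psi$ as in (18) and $m\in\mathbb N$, the set
$$\{\mu\in\mathcal M:\ d_w(L_n(\mu),L^\psi(\mu))<1/m\text{ for some }n\ge m\}$$
is open, and it is dense by (20). The sets $\{\mu:\mu(\omega)>0\}$, $\omega\in\Omega$, are also open and dense. By Baire's theorem, some $\mu$ lies in all of these countably many sets.

For this $\mu$, (17) holds. Since limit points form a closed set, $L^\psi(\mu)$ is a limit point of $L_n(\mu)$ for every convex 1-Lipschitz $\psi$. The choices $\psi(t)=\theta t$ give normal laws with variances $\|\varphi+\theta\mathbb I_{\mathsf B}\|^2$. These are not all equal, so $\xi_n$ does not converge.

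If $d\ge\min(2p,5)$, one of the first two models applies and $\varphi=0$. Then $\sigma(P_\mu,Q_\mu)=1/2$, and $\mathbb G\mathbb I_{\mathsf B}$ has the law of $\eta/2$. So every member of $\mathcal L_{1/2}$ is a limit point, and by Theorem 3.1 there are no others. Dilating both measures by $(2\sigma)^{1/p}$ gives the statement for general $\sigma$. ∎
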